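# Polyhedral dichotomies up to deformation: one hidden layer is enough

Claude

*Autonomous unpublished manuscript*

We ask whether the topology of a polyhedral dichotomy can force a network of threshold units to have two hidden layers. It cannot. Every polyhedral dichotomy of $\mathbb{R}^d$ becomes exactly realizable with one hidden layer after a homeomorphism of the input space, which can be chosen arbitrarily close to the identity on any bounded set. For $h$ hyperplanes in general position, the number of hidden units required in the worst case is $h^d$, up to logarithmic factors. For a bounded class in the plane, the XOR-bow-tie is the only obstruction which resists almost isometric deformations.

## 1. Introduction

One hidden layer of threshold units is enough for approximating continuous functions [13], but not for classifying polyhedral sets exactly [4,8,11,21]. Kenyon and Paugam-Moisy [14] describe four configurations which force a second hidden layer: the XOR-situation, the XOR-bow-tie, the XOR-at-infinity and the critical cycle. These configurations mix two kinds of information. One is topological, namely the way the classes touch each other. The other is affine, namely which faces are aligned or opposite. This article separates the two. Is there a dichotomy which needs two hidden layers however it is drawn? If not, how much must it be redrawn, and how many units does the new drawing need?

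We show that no such dichotomy exists (theorem 3), and that on bounded sets an arbitrarily small displacement is enough (theorem 5). We then determine which bounded planar classes can be treated with arbitrarily small distortion (theorem 6). Our main quantitative result, theorem 8, gives nearly matching bounds on the number of hidden units.

We use the vocabulary of [14], in a fixed dimension $d\ge2$. A *polyhedral dichotomy* $f$ gives a class, 0 or 1, to each open region of a finite arrangement of hyperplanes. Sets of measure zero are ignored, so $f$ is determined by the closure $X_f$ of its class 1. A hyperplane is *essential* if it carries a facet between the two classes, and $h$ denotes the number of essential hyperplanes. We call $f$ *realizable* if it is obtained by comparing with a threshold a finite linear combination of indicators of half-spaces. These indicators are the *hidden units*.

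The dichotomy is *in XOR-bow-tie* at a point $P$ if, near $P$, each class contains two opposite open cones with apex $P$. It is then not realizable [14, theorem 8]. Indeed, if $F$ is the weighted sum of the hidden units, then $F(P+u)+F(P-u)$ has the same value for almost all small $u$.

## 2. Polyhedral dichotomies and convex functions

**Definition 1.** A polyhedral dichotomy $g$ is a *deformation* of $f$ if $\varphi(X_f)=X_g$ for some homeomorphism $\varphi$ of $\mathbb{R}^d$. We write $N(f)$ for the least number of hidden units of a one-hidden-layer network which realizes a deformation of $f$.

Since $\varphi$ acts on the whole space, it preserves knots, links and every contact of a class with itself. In particular, the crossing at the centre of a bow-tie cannot be opened.

Write the points of $\mathbb{R}^d$ as $(x,z)$, with $x\in\mathbb{R}^{d-1}$ and *height* $z$. A *polyhedral convex function* of $x$ is the maximum of finitely many affine functions, its *pieces*. Continuous functions $\eta_1\le\dots\le\eta_r$ define the *layers* $\{\eta_k(x)<z<\eta_{k+1}(x)\}$, $0\le k\le r$, where $\eta_0=-\infty$ and $\eta_{r+1}=+\infty$. The next lemma is a variant of the classical construction for iterated differences of polyhedra [19,21].

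**Lemma 2.** Let $\eta_1\le\dots\le\eta_r$ be polyhedral convex functions with $N$ pieces altogether. A dichotomy which is constant on each connected component of each layer is realizable with $N$ hidden units.

*Proof.* For each piece $\ell$ of $\eta_k$, take a unit which is active when $z<\ell(x)$. The set $\{\eta_{k-1}(x)<z<\ell(x)\}$ is convex and lies in layer $k-1$, so it lies in one class. Give the unit the weight $\pm(N+1)^{r+1-k}$, positive for class 1 and negative for class 0, with either sign if the set is empty. Add the bias $\pm1$ according to the class of the top layer, which is convex.

In the top layer no unit is active. At a point of layer $k-1$, where $k\le r$, the units of $\eta_1,\dots,\eta_{k-1}$ are inactive. At least one unit of $\eta_k$ is active, and all its active units have the right sign. The remaining terms contribute at most $(N-1)(N+1)^{r-k}+1<(N+1)^{r+1-k}$ in absolute value. □

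Choose orthonormal coordinates in which the essential hyperplanes are graphs $z=\ell_i(x)$, $1\le i\le h$. Sorting the numbers $\ell_i(x)$ defines the *levels* $\xi_1(x)\le\dots\le\xi_h(x)$. Their layers meet no essential hyperplane, so $f$ is constant on each component of each layer. For $0\le j\le h$, let

$$S_j=\xi_{j+1}+\dots+\xi_h=\max_{|I|=h-j}\ \sum_{i\in I}\ell_i .$$

These functions are polyhedral convex, and

$$\xi_k=S_{k-1}-S_k. \tag{1}$$

**Theorem 3.** Every polyhedral dichotomy has a realizable deformation, given by a piecewise linear shear $(x,z)\mapsto(x,z+q(x))$. Moreover $N(f)=O(h^{2d-1})$.

*Proof.* Take $q=S_0+\dots+S_h$. By (1), all the functions $\xi_k+q$ are convex, so lemma 2 applies. Each of them is affine on the $O(h^{2d-2})$ regions cut out in $\mathbb{R}^{d-1}$ by the equations $\ell_i=\ell_j$. □

**Example 4.** The four-quadrant dichotomy can be written with class 1 equal to $\{|z|<|x|\}$. Here $q=|x|$, and class 1 becomes $\{0<z<2|x|\}$. Four sectors of alternating classes still meet at the origin, but the new dichotomy is realized by

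$$\mathbf 1_{z<2x}+\mathbf 1_{z<-2x}-2\cdot\mathbf 1_{z<0}>\tfrac12 .$$

Every compact semialgebraic set is carried onto a finite union of simplices by a homeomorphism of $\mathbb{R}^d$ [12]. Hence every such set which is the closure of its interior is also, up to a homeomorphism of $\mathbb{R}^d$, the decision region of a one-hidden-layer network.

## 3. Small deformations

### 3.1. Small displacement

The shear of theorem 3 may move points a long way. To avoid this, we first fold the boundary into almost horizontal pleats, which a very weak shear makes convex. The folding is in the spirit of the wrinkled embeddings of [6].

**Theorem 5.** Let $f$ be a polyhedral dichotomy, $B$ a bounded set and $\varepsilon>0$. Then $f$ has a realizable deformation whose homeomorphism moves every point of $B$ by less than $\varepsilon$.

*Proof.* We first describe how to slide horizontal sections along the arrangement. A *flat* is a non-empty intersection of essential hyperplanes, the whole space included. A height $t$ is *critical* if some flat lies in $\{z=t\}$. There are finitely many critical heights. For each non-horizontal flat, fix a vector $(v,1)$ parallel to it.

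Around each point $P$ of non-critical height, take a ball which avoids the critical heights and the hyperplanes not containing $P$. On this ball, use the vector of the smallest flat through $P$. A smooth partition of unity gives a vector field $(V,1)$, defined off the critical heights and tangent to every essential hyperplane. It satisfies $|V|\le C$ for some constant $C$, since only finitely many vectors were used.

For $s,t$ in the same interval of non-critical heights, the flow of this field defines a homeomorphism $T_{s,t}$ of $\mathbb{R}^{d-1}$, with inverse $T_{t,s}$. The point $T_{s,t}x$ depends continuously on $(s,t,x)$. The points $(x,s)$ and $(T_{s,t}x,t)$ lie in the same face of the arrangement, and

$$|T_{s,t}x-x|\le C|t-s|. \tag{2}$$

For critical $t$, let $T_{t,t}$ be the identity.

Next we fold. Choose heights $t_0<\dots<t_m$, with spacing at most $\rho$, which include the critical heights and enclose the heights of $B$. For a positive integer $n$, put $\Lambda=1+2n/3$. Define a continuous function $\psi:\mathbb{R}\to\mathbb{R}$, with slopes $\pm\Lambda$ and with $\psi(t_j)=t_j$, as follows. While $z$ crosses $[t_{j-1},t_j]$, the value $\psi(z)$ crosses the first third of this interval, then the middle third $2n+1$ times, alternately up and down, and then the last third. Outside $[t_0,t_m]$ the slope is $\Lambda$.

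A non-critical height $z$ and its image $\psi(z)$ lie in the same interval of non-critical heights. Hence

$$\Theta(x,z)=(T_{z,\psi(z)}x,\ z)$$

is a bijection of $\mathbb{R}^d$. Both $\Theta$ and its inverse are continuous; at the critical heights this follows from (2). The map $\Theta$ deforms $f$ into $f'(x,z)=f(x,\psi(z))$, and it moves the points of $B$ by at most $C\rho$.

Finally we shear. Let $J$ range over the $3m$ closed thirds and the two half-lines $(-\infty,t_0]$ and $[t_m,\infty)$. Let $\xi_k^J(x)$ be the point of $J$ nearest to $\xi_k(x)$. Differences of polyhedral convex functions are stable under maximum and minimum, so each $\xi^J_k$ is such a difference. Summing all the convex functions involved, we obtain a polyhedral convex function $q$, *independent of $n$*, such that every $q\pm\xi_k^J$ is convex.

Cut the $z$-axis into finitely many intervals $I$, each mapped affinely by $\psi$ onto some $J$. Consider the functions $(\psi|_I)^{-1}\circ\xi_k^J$, together with the constant functions equal to the endpoints of the intervals $I$. They are totally ordered. Their graphs contain every point at which $\psi(z)$ equals some $\xi_k(x)$, so $f'$ is constant on the components of their layers. Each of them is a constant, or a constant plus $\pm\xi_k^J/\Lambda$, and so becomes convex when $q/\Lambda$ is added.

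By lemma 2, the shear by $q/\Lambda$ makes $f'$ realizable. It remains to choose $\rho$ with $C\rho<\varepsilon/2$, and then $n$ large enough. □

The set $B$ cannot be replaced by $\mathbb{R}^d$, because the four-quadrant dichotomy keeps its XOR-at-infinity under any bounded displacement.

### 3.2. Small distortion and XOR-bow-tie

A deformation has *distortion at most $K$* if $\varphi$ and $\varphi^{-1}$ are both $K$-Lipschitz. In the plane, the absence of an XOR-bow-tie at a point is equivalent to realizability near that point [14, theorem 15]. Local realizability does not imply global realizability [4]. For a bounded class, an almost isometric deformation removes this difference.

**Theorem 6.** Let $f$ be a polyhedral dichotomy of $\mathbb{R}^2$ with $X_f$ bounded. Then $f$ has realizable deformations of distortion arbitrarily close to 1 iff $f$ has no XOR-bow-tie.

*Proof.* Assume that $f$ is in XOR-bow-tie at $P$, and let $\varphi$ have distortion at most $K$. We may take $P=\varphi(P)=0$. For each class, there are a unit vector $u$ and a constant $c>0$ such that the discs of radius $cr$ around $\pm ru$ lie in this class for all small $r$. Put $a=\varphi(ru)$ and $b=\varphi(-ru)$. The discs of radius $cr/K$ around $a$ and $b$ lie in the deformed class, and

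$$|a+b|^2=2|a|^2+2|b|^2-|a-b|^2\le4r^2(K^2-K^{-2}).$$

If $K$ is close enough to 1, then $a$ and $-a$ are both interior to this class, for all small $r$. Thus the bow-tie persists.

Conversely, assume that $f$ has no XOR-bow-tie. We put its boundary in general position, solve the problem around each point, and glue the solutions by uniform approximation, as Gibson does in [8].

The boundary of $X_f$ is a finite graph with straight edges. At each vertex, one class occupies an open set $U$ of directions with $U\cap(-U)=\emptyset$. Cut every edge into three, and move the new vertices slightly so that the end segments turn into the corresponding sets $U$. Then perturb all the vertices so that no three are collinear. These small motions extend, through a triangulation, to a deformation with distortion as close to 1 as we wish. The edges now lie on distinct lines, and every vertex, old or new, has the following property:

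$(*)$ for one of the classes, the closure $A$ of its set of directions satisfies $A\cap(-A)=\emptyset$.

Let $E$ be the number of edges. Let $\chi$ be $+1$ on the new class 1 and $-1$ on the new class 0. For an edge $e$, let $\sigma_e$ take the values $\pm1$ on the two sides of the line of $e$, and agree with $\chi$ next to $e$. For a point $P$, let $\Sigma_P$ be the sum of the $\sigma_e$ whose lines contain $P$. Near $P$, the functions $\chi$ and $\Sigma_P$ depend only on the direction from $P$. We claim that there are a constant $\theta_P$ and an odd continuous function $o_P$ of the direction such that

$$\chi\cdot(\theta_P+o_P+\Sigma_P)\ge1\quad\text{in almost every direction.} \tag{3}$$

Once $\theta_P$ is fixed, condition (3) is convex in $o_P$. By an even partition of unity on the circle, it is enough to define $o_P$ near each pair of directions $\pm u$. We give its value near $u$, and take the opposite value near $-u$.

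- If $P$ is not on the boundary, take $\theta_P=(E+1)\chi(P)$ and $o_P=0$.
- If $P$ is interior to an edge $e$, take $\theta_P=0$. Near a direction of $e$, take $o_P=\sigma_e-\Sigma_P$, which is constant there. Near any other direction, take $o_P=(E+1)\sigma_e$. If $P$ lies on no other line, simply take $o_P=0$.
- If $P$ is a vertex, assume by symmetry that $(*)$ holds for class 1, and take $\theta_P=-(E+1)$. If neither $u$ nor $-u$ is in $A$, take $o_P=0$. If $u$ is interior to $A$, take $o_P=2E+2$. If $u$ is the direction of an edge $e$ leaving $P$, take the positive constant $o_P=E+1+\sigma_e-\Sigma_P$. In the last two cases $-u\notin A$, so (3) also holds near $-u$.

Only finitely many $o_P$ are non-zero. Put

$$F(p)=\sum_e\sigma_e(p)+\sum_Po_P\Big(\frac{p-P}{|p-P|}\Big).$$

Near any point $P$, the function $F-\Sigma_P-o_P$ is continuous. By (3), some constant $\kappa_P$ satisfies $\chi(F+\kappa_P)\ge1/2$ almost everywhere near $P$. A partition of unity then gives a continuous function $\kappa$ with $\chi(F+\kappa)\ge1/2$ almost everywhere on a closed square containing class 1.

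On this square, $\kappa$ is a uniform limit of linear combinations of threshold units [13]. So is each $o_P$, since an odd step function of the direction is a linear combination of sign functions of lines through $P$. Hence one hidden layer realizes the new dichotomy on the square. Four more units, with large negative weights, put the exterior of the square in class 0. □

When bow-ties are present, no bound on the distortion is sufficient.

**Proposition 7.** For every $K\ge1$, some polyhedral dichotomy of $\mathbb{R}^2$ has no realizable deformation of distortion at most $K$.

*Proof.* For a sector $S$ of angle $\omega$ with apex 0, the upper limit of $\operatorname{dist}(p,\partial S)/|p|$, as $p\to0$ in $S$, equals $\sin(\min(\omega,\pi)/2)$. A deformation of distortion at most $K$ changes this quantity by a factor of at most $K^2$.

Take two adjacent sectors of angle $\alpha$, with $K^2\sin(\alpha/2)<\sin(\pi/4)$. Cut the rest of the plane into an even number of sectors of angle $\beta$, with $K^4\sin(\beta/2)<\sin(\alpha/2)$, and let the classes alternate.

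After deformation, near the new apex, the first two sectors are still adjacent, have angles below $\pi/2$, and are wider than all the others. The opposite of either one is disjoint from both, and it is too wide to lie in a single remaining sector. It therefore meets both classes. Since the first two sectors are in different classes, this gives an XOR-bow-tie. □

## 4. Comparison with other approaches

### 4.1. Exact realization

Earlier sufficient conditions keep the dichotomy fixed. Zwietering, Aarts and Wessels [21] and Shonkwiler [19] realize iterated differences of convex polyhedra, a family further studied by Mayoraz [17]. Gibson [8] treats compact planar domains without XOR-situation or multiple intersections, and higher dimensions are considered in [11]. Recent work on threshold networks [15,16] gives exact representations with two hidden layers and studies the effect of depth. Our results show that the special form required by lemma 2 already contains every topological type.

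### 4.2. Topology of decision regions

Grigsby and Lindsey [10] proposed to compare ReLU architectures through the homeomorphism types of their decision regions. Bounds on Betti numbers are given in [2,7]. These works concern continuous activations. For smooth units and a smooth compact boundary, approximation in the $C^1$ norm preserves the topological type. That argument does not apply to threshold units. It also fails at the points where a class touches itself, since such contacts are unstable under approximation. We have not found an earlier treatment of these cases.

## 5. Number of hidden units

The *multiplicity* $\mu$ of $f$ is the largest number of essential hyperplanes with a common point in projective space. Thus hyperplanes parallel to one line are considered to meet. In general position, $\mu\le d$.

**Theorem 8.** Let $h\ge2$. The constants below depend only on $d$.

1. There is a constant $c$ such that every polyhedral dichotomy satisfies $N(f)=O\big(h^d(\mu\log h)^c\big)$.
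2. If $d=2$, then $N(f)=O(h^2)$, whatever the multiplicity.
3. Some dichotomies with at most $h$ essential hyperplanes, in general position, satisfy $N(f)=\Omega(h^d/\log h)$.

For comparison, the usual two-hidden-layer network has one unit for each region of class 1, hence $\Theta(h^d)$ units in the worst case. In general position, a deformation removes a layer at only a polylogarithmic cost over this bound.

### 5.1. Counting lemmas

The first lemma is close to Weibel's bound on the number of vertices of a Minkowski sum [20].

**Lemma 9.** Let $\mathcal P_1,\dots,\mathcal P_r$ be finite families, each made of pairwise disjoint convex subsets of $\mathbb{R}^D$. For $I\subseteq\{1,\dots,r\}$, let $n_I$ be the number of non-empty intersections $\bigcap_{i\in I}C_i$ with $C_i\in\mathcal P_i$, where $n_\emptyset=1$. Then $n_{\{1,\dots,r\}}\le\sum_{|I|\le D}n_I$.

*Proof.* Choose a point in each non-empty intersection $C_1\cap\dots\cap C_r$, and replace every set by the convex hull of the chosen points it contains. The left side is unchanged and the right side does not increase. So we may assume that the sets are compact.

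Let $y$ be the point of $C_1\cap\dots\cap C_r$ nearest to the origin. Apply Helly's theorem to the $C_i$ and the open ball of centre 0 and radius $|y|$. It gives a set $I$, with $|I|\le D$, such that $y$ is also the nearest point of $\bigcap_{i\in I}C_i$. (If $y=0$, take $I=\emptyset$.) The sets $(C_i)_{i\in I}$ determine $y$, and $y$ determines all the $C_i$. □

We also need the following result of Aronov, Matoušek and Sharir [1].

**Proposition 10.** Fix $D\ge2$. In an arrangement of $n\ge2$ hyperplanes in $\mathbb{R}^D$, let $|Q|$ be the number of faces, of all dimensions, of a region $Q$. Then $\sum_Q|Q|^2=O(n^D\log^{\lfloor D/2\rfloor-1}n)$.

We combine it with random sampling, in the manner of [5].

**Lemma 11.** Fix $D\ge2$. Let $\mathcal H$ be a set of $n$ hyperplanes in $\mathbb{R}^D$, and let $\Delta\ge1$. Consider a finite family of pairs of points off these hyperplanes, each pair being separated by at most $\Delta$ of them. Then there are a subfamily and a set $\mathcal H'\subseteq\mathcal H$ such that:

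- the family is at most $O\big((1+n/\Delta)^D\log^D(n+2)\big)$ times larger than the subfamily,
- $|\mathcal H'|=O(\Delta\log(n+2))$,
- each hyperplane of $\mathcal H\setminus\mathcal H'$ has all the points of the subfamily on the same side.

*Proof.* Enclose the points in a large simplex. After a perturbation which moves no hyperplane across a point, we may assume that $\mathcal H$ and the facets of this simplex are in general position. Form a sample $R$ by keeping each hyperplane of $\mathcal H$ independently with probability $1/(2\Delta)$.

By Markov's inequality, $|R|\le4n/\Delta$ with probability at least $7/8$. The set of hyperplanes which meet an open $D$-simplex is determined by the faces of the arrangement containing its vertices, so there are $(n+2)^{O(1)}$ such sets. A set of size at least $C\Delta\log(n+2)$ misses $R$ with probability at most $(n+2)^{-C/2}$. For a large constant $C$, the following therefore holds with probability at least $7/8$: every open $D$-simplex which meets no hyperplane of $R$ meets at most $C\Delta\log(n+2)$ hyperplanes of $\mathcal H$.

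Each pair is left unseparated by $R$ with probability at least $1/2$. Hence some sample has both properties above and leaves at least a quarter of the pairs unseparated.

This sample cuts the large simplex into simple polytopes $Q$. The barycentric subdivision of $Q$ has $O(|Q|)$ simplices. Assign to each unseparated pair two closed $D$-simplices of the same $Q$, containing its first and second points respectively. Proposition 10 bounds the number of possible assignments, and we take the subfamily with the most frequent one. Let $\mathcal H'$ consist of the hyperplanes which meet the interior of one of its two simplices, and of those which separate one fixed pair of the subfamily. Every other hyperplane has both simplices on the same side. □

A *vertical chain* is a sequence of sets $B_0\subseteq\dots\subseteq B_t$ of the form $B_i=\{j:\ell_j(x)<z_i\}$, for some $x$ and some heights $z_0\le\dots\le z_t$ distinct from all the $\ell_j(x)$. The notation $\tilde O$ hides constants and powers of $\log h$ which depend only on $d$ and $t$.

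**Lemma 12.** Let $\Delta_1,\dots,\Delta_t\ge1$. The number of vertical chains with $|B_i\setminus B_{i-1}|\le\Delta_i$ for all $i$ is $\tilde O(h^d\Delta_1\cdots\Delta_t)$.

*Proof.* We may assume that $\Delta_i\le h$. Let $\Delta_1^*\ge\dots\ge\Delta_t^*$ be the same numbers in decreasing order, and put $\Delta_0^*=h$. Fix a witness $(x,z_0,\dots,z_t)$ for each chain. At stage $s=0,\dots,t$, cut the sequence $0,\dots,t$ into $s+1$ blocks, at the $s$ gaps with the largest bounds $\Delta_i$, breaking ties once and for all.

We construct a family $\mathcal F_s$ of chains, and a set $\mathcal E_s$ of $\tilde O(\Delta_s^*)$ pairs $(j,b)$, where $b$ is a block. They will have the following property: for $(j,b)\notin\mathcal E_s$, the sign of $z_i-\ell_j(x)$ is the same for all $i\in b$ and all chains of $\mathcal F_s$. At stage 0, take all the chains and all the $h$ pairs.

At stage $s<t$, work in $\mathbb{R}^{d+s}$, with the coordinates $x$ and one height $z_b$ for each block. A pair $(j,b)\in\mathcal E_s$ defines the hyperplane $z_b=\ell_j(x)$. A chain defines two points, obtained by taking the lowest height in every block, or the highest height in every block. These two points are separated by at most $t\Delta^*_{s+1}$ of the hyperplanes. Lemma 11 gives a subfamily $\mathcal F_{s+1}$ with

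$$|\mathcal F_s|\le\tilde O\big((\Delta_s^*/\Delta_{s+1}^*)^{d+s}\big)\,|\mathcal F_{s+1}|,$$

and a set $\mathcal H'$ of $\tilde O(\Delta^*_{s+1})$ pairs. For the other pairs $(j,b)$, the sign is fixed at both ends of the block $b$, hence throughout it. We now make the next cut. To obtain $\mathcal E_{s+1}$ from $\mathcal H'$, replace each pair involving the block just cut by the two corresponding pairs.

At stage $t$ the blocks are singletons. Distinct chains of $\mathcal F_t$ then have their witnesses in distinct regions of the arrangement defined by $\mathcal E_t$ in $\mathbb{R}^{d+t}$. Therefore

$$|\mathcal F_0|=\tilde O\Big((\Delta_t^*)^{d+t}\prod_{s=0}^{t-1}(\Delta_s^*/\Delta_{s+1}^*)^{d+s}\Big)=\tilde O(h^d\Delta_1\cdots\Delta_t).\qquad\square$$

### 5.2. Upper bound in $\mathbb{R}^d$

In theorem 3, every level inherits the creases of all the others. We now switch each convex term on below the levels which need it, and off above them. Switching creates concave creases, which are absorbed by terms of larger weight. The weights are ordered at random, like the priorities in a randomized search tree [18].

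*Proof of theorem 8, part 1.* We define the deformation, check that it makes every level convex, and count the pieces.

*The deformation.* Put $\nu(x)=\max(1,|x_1|,\dots,|x_{d-1}|)$. There is a constant $\delta>0$ such that

$$\xi_{k+\mu}-\xi_k\ge\delta\nu\qquad(1\le k\le h-\mu). \tag{4}$$

To see this, extend the $\ell_i$ to linear forms in $(x_0,x)$. By the definition of $\mu$, no $\mu+1$ of these forms agree at a non-zero vector. Inequality (4) follows by homogeneity and compactness of the unit sphere.

Choose $0=e_0<e_1<\dots<e_w=h$, with $e_1\le\mu$ and $e_n-e_{n-1}=\mu$ for $n\ge2$. *Window* $n$ consists of the indices $k$ with $e_{n-1}<k\le e_n$. Put

$$G_n=C\nu+\sum_{j=e_{n-1}}^{e_n}S_j,$$

where $C>0$ is large enough that $0\le G_n\le2C\nu$ for all $n$. By (1), the functions $G_n\pm\xi_k$ are convex for every $k$ in window $n$. With $M=2C/\delta$, define

$$r_0=0,\qquad r_n(x,z)=M\max(0,\xi_{e_n}(x)-z)\quad(1\le n\le w),\qquad r_{w+1}=2C\nu .$$

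Let $\pi$ be a permutation of $\{1,\dots,w\}$. Let $a(m)$ and $b(m)$ be the nearest indices below and above $m$ at which $\pi$ exceeds $\pi(m)$. If there is no such index, put $a(m)=0$ or $b(m)=w+1$ respectively. With $L=2M+1$, define

$$p_m=\max\{0,\ G_m-r_{a(m)},\ 2C\nu-r_{b(m)}\},\qquad\varphi(x,z)=\Big(x,\ z+\sum_{m=1}^wL^{\pi(m)}p_m(x,z)\Big).$$

Each $p_m$ is continuous, piecewise linear and non-decreasing in $z$. Hence $\varphi$ is a piecewise linear homeomorphism. It maps the graphs of the levels onto the graphs of functions $\eta_1\le\dots\le\eta_h$.

*Convexity.* Fix $k$ in window $n$ and substitute $z=\xi_k(x)$. Then $r_j=0$ for $j<n$, and $r_n=M(\xi_{e_n}-\xi_k)$. By (4), $r_j\ge2C\nu$ for $j>n$. Thus

$$p_m=\begin{cases}0&\text{if } n<a(m),\\ \max\{0,\ G_m-r_n\}&\text{if } n=a(m),\\ G_m&\text{if } a(m)<n<b(m),\\ \max\{G_m,\ 2C\nu-r_n\}&\text{if } n=b(m),\\ 2C\nu&\text{if } n>b(m).\end{cases} \tag{5}$$

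Only the second and fourth expressions can fail to be convex, and in these two cases $\pi(m)<\pi(n)$. In both cases $p_m+2MG_n$ is a maximum of convex functions, because

$$2MG_n-r_n=M(G_n-\xi_{e_n})+M(G_n+\xi_k).$$

Moreover $p_n=G_n$, and its coefficient satisfies

$$L^{\pi(n)}\ge1+2M\sum_{1\le j<\pi(n)}L^j.$$

This term therefore supplies one copy of $G_n$ for $\xi_k$, and $2ML^{\pi(m)}$ copies for each of the terms which may be non-convex. So $\eta_k$ is convex. By lemma 2, $N(f)$ is at most the total number of pieces of the $\eta_k$.

*Number of pieces.* Let $A_j(x)$ be the set of indices of the $j$ smallest values $\ell_i(x)$, whenever this set is unique. The set of points where $A_j$ takes a given value is open and convex, and $S_j$ is affine on it.

Keep $k$ in window $n$, and put $V_n=\{m:a(m)\le n\le b(m)\}$, which contains $n$. For $m\in V_n$, divide $\mathbb{R}^{d-1}$, up to a set of measure zero, into open convex sets according to:

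- the sets $A_j(x)$, for $e_{n-1}\le j\le e_n$ and for $e_{m-1}\le j\le e_m$,
- the piece of $\nu$ which attains the maximum.

By (5), cutting each of these sets by at most one hyperplane makes $p_m$ affine on each part. Call the resulting family $\mathcal P_m$. For $m\notin V_n$, the function $p_m$ is $0$ or $2C\nu$. Hence $\eta_k$ is affine on every intersection of one set from each $\mathcal P_m$, $m\in V_n$. By lemma 9, it is enough to count the intersections for the subsets $I\subseteq V_n$ with $|I|\le d-1$.

Write $I\cup\{n\}=\{n_1<\dots<n_s\}$, so that $s\le d$. Let $\gamma(n_1,\dots,n_s)$ be the number of values taken by the sequence

$$\big(A_{e_{n_i-1}}(x),\ A_{e_{n_i}}(x)\big)_{1\le i\le s}. \tag{6}$$

Once (6) is known, the other relevant sets $A_j$ are determined by at most $d\mu^2$ comparisons between known affine functions of $x$. These comparisons have $O(\mu^{2d-2})$ possible outcomes. The piece of $\nu$ and the extra cuts contribute a constant factor. So $I$ gives $O(\mu^{2d-2})\,\gamma(n_1,\dots,n_s)$ intersections.

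Now let $\pi$ be uniformly random. An index $m>n$ belongs to $V_n$ iff $\pi(m)$ is the largest of $\pi(n+1),\dots,\pi(m)$, and symmetrically for $m<n$. These record events are independent and have probabilities $1/|m-n|$. For each $n\in\{n_1,\dots,n_s\}$, the probability that all the $n_i$ lie in $V_n$ is thus at most $\prod_{i<s}(n_{i+1}-n_i)^{-1}$. Summing over $k$, the expected total number of pieces is at most

$$O(\mu^{2d-1})\sum_{s=1}^d\ \sum_{n_1<\dots<n_s}\frac{\gamma(n_1,\dots,n_s)}{\prod_{i<s}(n_{i+1}-n_i)}. \tag{7}$$

For each $s$, group the terms according to the powers of two $\Delta_i$ such that $\Delta_i\le n_{i+1}-n_i<2\Delta_i$. There are $O(\log^{d-1}h)$ groups. Within a group, the sequences (6) are vertical chains whose gaps are alternately at most $\mu$ and at most $2\mu\Delta_i$. Different tuples $(n_i)$ give different chains, since the sizes of the sets determine the $n_i$. By lemma 12, the sum of $\gamma$ over the group is $\tilde O(h^d\mu^{2s-1}\prod_i\Delta_i)$.

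Hence (7) is $\tilde O(h^d\mu^{4d-2})$, and some permutation achieves this bound. □

### 5.3. Upper bound in $\mathbb{R}^2$

*Proof of theorem 8, part 2.* Let $Z_k=\{x:\xi_k(x)=\xi_{k+1}(x)\}$, with $Z_0=Z_h=\emptyset$. These sets are finite, and $\sum_k|Z_k|\le\binom h2$. Let $Y_k$ consist of $Z_k$ and of one point in each component of $\mathbb{R}\setminus Z_k$. We construct polyhedral convex functions $\eta_k$, with breakpoints exactly $Z_{k-1}\cup Y_k$, such that $\eta_{k+1}\ge\eta_k$ with equality exactly on $Z_k$.

Start from any convex $\eta_1$ with breakpoints $Y_1$. Given $\eta_k$, define $\eta_{k+1}$ on each component $I$ of $\mathbb{R}\setminus Z_k$ as follows.

- If $I$ is bounded, then $\eta_k$ has a breakpoint in $I$. So its chord over $I$ exceeds it by at least a positive multiple of the distance to the ends of $I$. Add to this chord a convex piecewise linear function which vanishes at the ends and has breakpoints $Y_{k+1}\cap I$. Scale this function down so that the sum stays strictly above $\eta_k$ on $I$.
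- If $I$ is unbounded, take a convex piecewise linear function with breakpoints $Y_{k+1}\cap I$ which exceeds $\eta_k$ on $I$, and agrees with it at the finite end if there is one. Sufficiently steep slopes make this possible. When $I=\mathbb{R}$, we use the fact that $Y_{k+1}$ is not empty.

At a point of $Z_k$, the slope of $\eta_{k+1}$ jumps by at least as much as that of $\eta_k$, and the latter jump is positive. So $\eta_{k+1}$ is convex and has the required breakpoints.

On each vertical line, send $\xi_k(x)$ to $\eta_k(x)$, interpolate affinely between consecutive levels, and use translations on the two unbounded parts. Since both families have the same coincidences, this defines a homeomorphism of the plane. Lemma 2 gives $N(f)\le3\binom h2+2h$. □

### 5.4. Lower bound

*Proof of theorem 8, part 3.* We compare two numbers of topological types.

Consider a network with $N$ hidden units. Homogenize its hyperplanes into $N$ linear forms on $\mathbb{R}^{d+1}$, and add the $d+1$ coordinate forms. The signs of the determinants of all $(d+1)$-tuples of these forms can take $2^{O(N\log N)}$ values [9]. They determine the sign vectors of all the faces cut out on the unit sphere, and these faces form a regular cell complex [3]. They therefore determine the arrangement up to a homeomorphism of the sphere which preserves sign vectors. Such a homeomorphism preserves the open hemisphere representing $\mathbb{R}^d$.

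The output unit is then a threshold function on $O(N^d)$ given points of $\{0,1\}^N$, which leaves $2^{O(N\log N)}$ possibilities. Thus networks with at most $N$ hidden units realize $2^{O(N\log N)}$ dichotomies up to deformation.

We now construct many inequivalent dichotomies. For $n\ge2$, let $\Gamma$ be the set of points of $\{1,\dots,n\}^d$ whose coordinates all have the same parity. It has at least $(n/2)^d$ points, and it is connected by steps in $\{\pm1\}^d$. Put $b=4\cdot3^d+1$, and attach to $v\in\Gamma$ the cube $bv+[0,b]^d$. Two such cubes meet iff their indices differ by an element of $\{\pm1\}^d$, and then they share only a corner.

Number the residues of $v$ modulo 3 by $\rho(v)\in\{0,\dots,3^d-1\}$. Given a map $\beta:\Gamma\to\{0,1\}$, remove $2\rho(v)+\beta(v)$ pairwise disjoint closed unit lattice cubes from the interior of the cube of $v$. Let class 1 be what remains of all the cubes.

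This dichotomy is defined by $d(bn+1)$ lattice hyperplanes. A small perturbation puts them in general position without changing the incidences between the bounded cells of the grid. Keep the classes of these cells, give class 0 to all other regions, and call the result $f_\beta$.

The hollowed cubes correspond to the components of the interior of $X_{f_\beta}$. The cavities of a hollowed cube are the bounded components of $\mathbb{R}^d\setminus X_{f_\beta}$ whose boundary lies in its closure. A deformation of $f_\beta$ into $f_{\beta'}$ therefore induces a permutation of $\Gamma$ which preserves contacts and numbers of cavities. This permutation preserves $\rho$ and carries $\beta$ to $\beta'$.

A step in $\{\pm1\}^d$ is determined by its residue modulo 3, so the permutation preserves all such steps. Since $\Gamma$ is connected, the permutation is a translation. Since $\Gamma$ is finite, it is the identity, and $\beta=\beta'$.

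Take the largest $n$ with $d(bn+1)\le h$. We obtain $2^{\Omega(h^d)}$ inequivalent dichotomies. The largest value $N$ of $N(f_\beta)$ thus satisfies $N\log N=\Omega(h^d)$. □

## 6. Conclusion

The need for a second hidden layer is never a topological property of a polyhedral dichotomy. Every obstruction disappears under a suitable deformation, which can move a given bounded set arbitrarily little. Distortion behaves differently: for a bounded planar class, the XOR-bow-tie is the one obstruction which survives all almost isometric deformations.

When the deformation is unrestricted, the worst-case number of hidden units is $h^d$ up to logarithmic factors, for all planar dichotomies and for bounded multiplicity in every dimension. Two gaps remain. We have not determined the power of the logarithm. For $d\ge3$ and unrestricted multiplicity, we only know that the exponent of $h$ lies between $d$ and $2d-1$.
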